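# Belief-Independent Equilibria of Epistemic Signaling Games for Cyber Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary honeypot game of Sasahara and Sandberg, one disguise policy is an equilibrium whatever the defender believes about the attacker's private belief. This paper asks which deception games have such a policy. We consider finite games with opposed interests, in which each architecture has a unique best attack and each disguise has a positive cost below its gain when believed. For a nondegenerate attacker, the policy exists for every two attacker beliefs if and only if the attacker never hedges and disguise costs are proportional to the stakes. In these games with $K$ architectures, a non-pooling policy of this kind exists for an open set of $K$-tuples of beliefs, but for almost no longer tuple. For arbitrarily many beliefs, we find the exact worst-case error of the best approximate policy.

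## I. INTRODUCTION

Signaling games are a standard model of defensive deception, where a defender disguises a system and an attacker acts on its appearance [2], [3]. Sasahara and Sandberg [1] pointed out that the defender seldom knows the attacker's prior belief. Their epistemic signaling games use a Mertens–Zamir type structure [4] to make that belief private and to give the defender a belief about it.

This second-order belief is hard to estimate, and most equilibria in [1] change with it. However, [1, Theorem 2] contains one equilibrium whose disguise policy does not. It is found by solving two linear equations in a model with two architectures, two actions, and two attacker beliefs. The calculation does not show which of these features are needed.

This study determines when such a *belief-independent* policy exists. We allow any finite numbers of architectures and actions. We retain opposed interests, a unique best attack on each architecture, and disguises that are costly but profitable when believed. There are three results.

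1. For a nondegenerate attacker, every pair of attacker beliefs admits a belief-independent policy exactly when two conditions hold. The attacker never hedges, and each disguise costs the same fraction $c$ of the loss that it inflicts when believed (Theorem 1).
2. Under these conditions, the number $K$ of architectures is the largest number of beliefs that a non-pooling policy can serve outside a null set (Theorem 2).
3. Under the same conditions, an explicit policy serves all beliefs with an error of $c(1-c)\nu$, where $\nu$ is the attacker's minimax loss. This is optimal already for $K+1$ beliefs (Theorem 3).

The closest earlier result is the binary one in [1]. Külpmann and Vida [5] list the equilibria of the binary game with a common prior. There the receiver follows a surprising message with probability equal to the normalized cost, and our receiver strategy extends this rule. Belief independence is a form of the ex post robustness studied in [6], [7]. Related work treats binary-state cheap talk with unknown receiver information [8], and persuasion by a committed sender with a different prior [9] or a regret objective [10]. In differential privacy, one mechanism is optimal for all priors for counting queries [11], but not for more general queries [12]. To our knowledge, none of these works gives the results above. Our proofs use the classical value function and belief splitting of zero-sum games with one informed player [13], [14].

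Sec. II recalls the binary example and sets up the general model. Sec. III presents the results and their interpretation, and Sec. IV concludes. All proofs are in the appendix.

## II. BRIEF REVIEW: EPISTEMIC SIGNALING GAMES

### A. Example: One Honeypot Policy for Two Attackers

A system is either legitimate or a honeypot. The attacker loses one unit, which the defender gains, if she intrudes on a honeypot or withdraws from a legitimate system. Either system can imitate the other at a cost $c\in(0,1)$. A confident attacker assigns probability $0.2$ to the honeypot, and a suspicious attacker assigns $0.8$.

Let each system show its true appearance with probability $0.8$. An appearance that contradicts an attacker's expectation then leaves her exactly indifferent. If she follows it with probability $c$, the defender is also indifferent, against each attacker separately. Hence the probability of meeting either attacker is irrelevant. This is the belief-independent equilibrium of [1].

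### B. Model with Many Architectures

The sender (defender) knows the architecture $s\in\{1,\dots,K\}$. The receiver (attacker) chooses an action from a finite set $\mathcal A$ and suffers the loss $L(s,a)\ge0$. For each $s$, the loss is zero for exactly one action $f(s)$.

The message set is $\mathcal M=f(\{1,\dots,K\})$, with $|\mathcal M|\ge2$. Message $m$ makes the system look like one against which $m$ is the right action. Its cost satisfies

$$C(s,f(s))=0,\qquad 0<C(s,m)<L(s,m)\quad\text{for } m\ne f(s).\tag{1}$$

The sender's utility is $L(s,a)-C(s,m)$, and the receiver's is $-w_sL(s,a)$ with $w_s>0$. These assumptions hold throughout. Up to additive constants, they include the game of [1] in the cost range of its Theorem 2.

The receiver has a private type $r\in\{1,\dots,n\}$ with a full-support belief $p^r$ on the architectures. Replacing $p^r_s$ by $w_sp^r_s$ and normalizing preserves her best responses, so we set $w_s=1$. As in [1], the sender's belief $\pi$ on $r$ does not depend on $s$.

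Write $L_a,C_m\in\mathbb R^K$ for the columns of $L,C$, $e_s$ for the unit vectors, $\delta_a$ for point masses, and $\circ$ for the coordinatewise product. A sender's strategy, or *policy*, is a family of vectors $\sigma_m=(\sigma(m|s))_s\ge0$ with $\sum_m\sigma_m=\mathbf 1$. Type $r$ responds to $m$ with a mixed action $\tau^r_m$. A perfect Bayesian equilibrium (PBE) satisfies two conditions.

- Each architecture $s$ uses only messages maximizing $\sum_r\pi_r(L\tau_m^r)_s-C(s,m)$.
- Each $\tau_m^r$ minimizes the loss under a posterior. This posterior is proportional to $p^r\circ\sigma_m$ if $\sigma_m\neq0$. Otherwise it is arbitrary and may depend on $r$, as in [1].

The case $n=1$ is the traditional signaling game.

## III. BELIEF-INDEPENDENT EQUILIBRIA

### A. Two Properties behind the Binary Example

**Definition 1.** A policy is *belief-independent* for $(p^1,\dots,p^n)$ if it is part of a PBE for every sender's belief $\pi$.

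For $x\in\mathbb R^K_+$, define the least loss, the best responses, and the best-response cones by

$$\ell(x)=\min_{a}x\cdot L_a,\qquad B(x)=\arg\min_a x\cdot L_a,\qquad R_a=\{x\ge0:a\in B(x)\}.$$

In particular, $B(0)=\mathcal A$. The receiver is *nondegenerate* if $|B(x)|\le|\operatorname{supp}x|$ for all $x\ne0$. This is the usual genericity condition for bimatrix games.

**Definition 2.** The receiver *never hedges* if

$$B(x)\subseteq f(\operatorname{supp}x)\quad\text{for all nonzero }x\ge0.\tag{NH}$$

The costs are *proportional* if, for some $c\in(0,1)$,

$$C_m=cL_m\quad\text{for all }m\in\mathcal M.\tag{PC}$$

Under (NH), the attacker always chooses the right action for some architecture that she considers possible. This implies nondegeneracy. Condition (NH) holds whenever there are only two actions, such as intrusion and withdrawal. It also holds in the *identification game*, where $\mathcal A=\{1,\dots,K\}$ and $L(s,a)=\mathbf 1[a\ne s]$. It fails if we add to the example a cautious action that loses $1/3$ against either system.

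Since the receiver cannot affect the cost, the traditional game has the best responses of the zero-sum game with payoff

$$\Phi_x(\sigma,\tau)=\sum_m(x\circ\sigma_m)\cdot(L\tau_m-C_m),$$

where $x$ is the prior. For all $x\ge0$, put

$$g(\sigma,x)=\min_\tau\Phi_x(\sigma,\tau),\qquad v(x)=\max_\sigma g(\sigma,x),\qquad \rho(\sigma,x)=v(x)-g(\sigma,x),$$

and let $\Sigma(x)=\{\sigma:\rho(\sigma,x)=0\}$. Pooling at $m$ gives

$$v(x)\ge\ell(x)-x\cdot C_m.\tag{2}$$

**Lemma 1.** A policy is belief-independent if and only if, for each $r$, it is part of a PBE of the traditional game with prior $p^r$. It then belongs to $\bigcap_r\Sigma(p^r)$. The set of tuples of nonnegative vectors for which this intersection is nonempty is closed.

The two conditions in Definition 2 make $\Sigma(x)$ explicit.

**Lemma 2.** Assume (NH) and (PC). Let $x\ge0$ be nonzero, let $a\in B(x)$, and put $x_m=x\circ\sigma_m$. Then $v(x)=(1-c)\ell(x)$ and

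$$\rho(\sigma,x)=\sum_m\big[(1-c)\,x_m\cdot L_a+c\,x_m\cdot L_m-\ell(x_m)\big].\tag{3}$$

Thus $\sigma\in\Sigma(x)$ if and only if

$$\{a,m\}\subseteq B(x\circ\sigma_m)\quad\text{for all }m\in\mathcal M.\tag{4}$$

When $x$ is a full-support prior, every such policy forms a traditional PBE with

$$\tau_m=(1-c)\delta_a+c\,\delta_m.\tag{5}$$

Condition (4) makes two demands on a belief-independent policy. All attackers must agree that following the message is optimal. At the same time, the message must be worthless to each of them, because her initial choice must remain optimal.

### B. Equilibrium Analysis for Two Beliefs

Without hedging, these demands can always be met for two attackers.

**Lemma 3.** Assume (NH). For any beliefs $p,q$ and any $a\in B(p)$, $a'\in B(q)$, there is a policy such that $\{a,m\}\subseteq B(p\circ\sigma_m)$ and $\{a',m\}\subseteq B(q\circ\sigma_m)$ for all $m$.

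To prepare the converse, define the polyhedron

$$U=\{u\in\mathbb R^K:\text{ some }\tau\text{ satisfies }L\tau_m\le u+C_m\text{ for all }m\}.$$

We call such a $\tau$ a *witness* for $u$. The minimax theorem gives $v(x)=\min_{u\in U}x\cdot u$. Hence $v$ is concave and piecewise linear, and finitely many of the polyhedral cones

$$N(u)=\{x\ge0:x\cdot u=v(x)\},\qquad u\in U,$$

cover $\mathbb R_+^K$. We identify an extreme ray with any nonzero vector on it.

**Lemma 4.** Suppose that

$$\Sigma(x)\cap\Sigma(y)\ne\emptyset\quad\text{for all }x,y\ge0.\tag{6}$$

Let $\tau$ be a witness for $u\in U$, let $b$ be an extreme ray of $N(u)$, and let $m\in f(\operatorname{supp}b)$. Then $\operatorname{supp}\tau_m\subseteq B(b)$, and $L\tau_m=u+C_m$ on $\operatorname{supp}b$. In particular, $b\cdot u=\ell(b)-b\cdot C_m$.

These lemmas lead to the main result.

**Theorem 1.** Let the receiver be nondegenerate. Every pair of receiver beliefs admits a belief-independent policy if and only if (NH) and (PC) hold. If either condition fails, a nonempty open set of pairs admits no such policy.

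Thus the number of architectures plays no role in the equilibrium found in [1]. The symmetry of the sender's stakes, adopted there for simplicity, is essential for the policy to exist for all pairs. Indeed, with a single disguise cost, unequal stakes violate (PC). Moreover, once a nondegenerate attacker can hedge, no choice of costs satisfying (1) restores the property.

When (NH) and (PC) hold, the defender needs little information. Condition (4) is a system of linear inequalities in $\sigma$ that involves neither $\pi$ nor $c$. Strategy (5) makes her indifferent against each attacker separately. The profile is therefore an equilibrium in every type structure whose first-order receiver beliefs are $p$ or $q$, even if the defender's own recognition is private.

For the identification game there is an explicit solution. Put $\lambda_s=q_s/p_s$. Let $h$ be the least concave nondecreasing function on $[0,\infty)$ with $h(0)=0$ and $h(\lambda_s)\ge q_s$ for all $s$. Each kink of $h$ is a point $(\lambda_m,q_m)$. Choose one such $m$ for each kink, and let $\kappa_m$ be the drop in slope there. Put $\kappa_m=0$ for all other $m$.

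**Proposition 1.** In the identification game with (PC), the policy

$$\sigma(m|s)=\frac{\kappa_m\min\{\lambda_s,\lambda_m\}}{h(\lambda_s)}$$

is belief-independent for $(p,q)$.

For instance, $p=(0.5,0.4,0.1)$ and $q=(0.1,0.4,0.5)$ give

$$\big(\sigma(m|s)\big)_{s,m}=\begin{pmatrix}1/4&7/10&1/20\\ 1/16&7/8&1/16\\ 1/20&7/10&1/4\end{pmatrix}.$$

The defender mostly displays the architecture that both attackers rank second. Up to row and column factors, the formula is a two-sided exponential kernel in $\log\lambda$, like the geometric mechanism of [11].

### C. Equilibrium Analysis for Many Beliefs

Call a tuple of beliefs *unanimous* if $\bigcap_rB(p^r)\ne\emptyset$. Under (NH) and (PC), Lemma 2 shows that these are exactly the tuples served by a pooling policy. Let $E_n$ be the set of $n$-tuples that admit a belief-independent policy using at least two messages.

**Theorem 2.** Assume (NH) and (PC).

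(a) For $n\ge3$, a nonempty open set of $n$-tuples admits no belief-independent policy.

(b) For $2\le n\le K$, the set $E_n$ contains a nonempty open set of non-unanimous tuples.

(c) For $n>K$, the set $E_n$ has Lebesgue measure zero.

There are thus two thresholds. Existence is guaranteed up to two beliefs, and it can occur robustly despite disagreement up to $K$ beliefs. The thresholds coincide in [1].

Beyond them, we allow an error. A policy $\sigma$ is *$\varepsilon$-belief-independent* if each type $r$ has a strategy $\tau^r$ such that:

- $\sigma$ is an exact best response to $\tau^r$;
- against $\sigma$, the expected loss of $\tau^r$ under $p^r$ is within $\varepsilon$ of the minimum.

Losses are measured after the normalization $w_s=1$. The sender is then exactly optimal for every $\pi$. Let $\nu$ be the maximum of $\ell$ over probability vectors. Under (NH), the minimax theorem gives a distribution $\mu$ on $\mathcal M$ with $L\mu\le\nu\mathbf 1$.

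**Theorem 3.** Assume (NH) and (PC), and put $\varepsilon^*=c(1-c)\nu$. The policy

$$\sigma^*(\cdot|s)=c\,\delta_{f(s)}+(1-c)\mu$$

is $\varepsilon^*$-belief-independent for every tuple of beliefs. For every $\varepsilon<\varepsilon^*$, some $K+1$ beliefs admit no $\varepsilon$-belief-independent policy.

The two players' rules mirror each other. With probability $c$ the defender is honest, and otherwise she draws an appearance from $\mu$. With probability $c$ the attacker follows the message, and otherwise she ignores it. In the identification game, $\mu$ is uniform and $\varepsilon^*=c(1-c)(1-1/K)$. Table I collects the results.

**TABLE I.** Belief-independent policies under (NH) and (PC)

| Number of beliefs | Exact policy for non-unanimous tuples | Worst-case error |
|---|---|---|
| $n=2$ | always exists | $0$ |
| $3\le n\le K$ | exists on an open set, fails on another | in $(0,\varepsilon^*]$ |
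| $n>K$ | almost never exists | $\varepsilon^*$ |

## IV. CONCLUSION

For the games of Sec. II with a nondegenerate attacker, belief-independent deception against any two attackers is equivalent to the absence of hedging together with proportional costs. Under these conditions, we found how many beliefs can be served exactly and the optimal error for serving all of them. Necessity for degenerate attackers and the exact worst-case error for $3\le n\le K$ are not settled here.

## APPENDIX

We write $\mathbb R_+^S$ for the nonnegative vectors supported in $S$. We use the following immediate fact about vectors $y_k\ge0$:

$$\bigcap_kB(y_k)\ne\emptyset\quad\Longrightarrow\quad B\Big(\sum_ky_k\Big)=\bigcap_kB(y_k).\tag{7}$$

*Proof of Lemma 1:* A PBE for $\pi=\delta_r$ gives a traditional PBE with prior $p^r$. Conversely, suppose that each $(\sigma,\tau^r)$ is a traditional PBE. Averaging the sender's incentive inequalities over $r$ gives a PBE for any $\pi$.

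In a traditional PBE with prior $p$,

$$g(\sigma,p)=\Phi_p(\sigma,\tau)=\max_{\sigma'}\Phi_p(\sigma',\tau)\ge v(p),$$

so $\sigma\in\Sigma(p)$. Closedness holds because $\rho$ is continuous and the set of policies is compact. ∎

*Proof of Lemma 2:* By (PC), the right side of (3) equals $(1-c)\ell(x)-g(\sigma,x)$. Each summand is nonnegative and vanishes exactly when $\{a,m\}\subseteq B(x_m)$. By (NH), $a\in\mathcal M$, and pooling at $a$ makes all summands vanish. This proves the formula for $v$, as well as (3) and (4).

Against (5), every message gives architecture $s$ the payoff $(1-c)L(s,a)$. By (4), strategy (5) is optimal after each on-path message. For an off-path message $m\ne a$, choose $s,t$ with $f(s)=a$ and $f(t)=m$. Assign the posterior proportional to $L(t,a)e_s+L(s,m)e_t$. It gives $a$ and $m$ the same loss, so both are optimal by (NH). If $a$ itself is off-path, assign the posterior $e_s$ with $f(s)=a$. ∎

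*Proof of Lemma 3:* The pointed polyhedral cone

$$Q=\{z\ge0:p\circ z\in R_a,\ q\circ z\in R_{a'}\}$$

contains $\mathbf 1$. Let $z$ be an extreme ray with support $S$. At least $|S|-1$ of the inequalities comparing $a$ or $a'$ with another action are active at $z$. Hence

$$(|B(p\circ z)|-1)+(|B(q\circ z)|-1)\ge|S|-1.$$

By (NH), both best-response sets lie in $f(S)$, which has at most $|S|$ elements. They therefore share a message.

Write $\mathbf 1$ as a sum of vectors on extreme rays, and label each vector with such a shared message. Let $\sigma_m$ be the sum of the vectors labeled $m$. The claim follows from (7). ∎

*Proof of Lemma 4:* Choose $s\in\operatorname{supp}b$ with $f(s)=m$, and take $\sigma\in\Sigma(b)\cap\Sigma(e_s)$. Since $g(\sigma,e_s)=-\sum_k\sigma(k|s)C(s,k)$, condition (1) forces $\sigma(m|s)=1$.

Put $x_k=b\circ\sigma_k$. By (2),

$$\ell(x_k)-x_k\cdot C_k\le v(x_k)\le x_k\cdot u.$$

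The left sides sum to $g(\sigma,b)=v(b)$, and the right sides sum to $b\cdot u=v(b)$. Thus all these inequalities are equalities, and each $x_k$ lies in $N(u)$. Since $b=\sum_kx_k$ is extreme, each $x_k$ is a multiple of $b$. Coordinate $s$ shows that $x_m=b$. Consequently,

$$b\cdot u=\ell(b)-b\cdot C_m\le b\cdot(L\tau_m-C_m)\le b\cdot u.$$

Equality in the two inequalities gives the two claims. ∎

*Proof of Theorem 1:* Sufficiency follows from Lemmas 1–3. If (6) fails, Lemma 1 shows that it fails on a relatively open set of pairs. That set contains an open set of full-support pairs, which admit no belief-independent policy. It thus suffices to derive (PC) and (NH) from (6).

*Step 1: two architectures.* Let $f(s)=i\ne j=f(t)$, and restrict $v$ to $\mathbb R_+^{\{s,t\}}$. We have $v(e_s)=v(e_t)=0$. For $x$ near $e_s$ with $x_t>0$, (1) and (2) give

$$v(x)\ge x_t\big(L(t,i)-C(t,i)\big)>0.$$

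So $v$ is not linear on this quadrant. Its linear piece adjacent to $e_s$ is

$$\operatorname{cone}(e_s,b)=N(u)\cap\mathbb R_+^{\{s,t\}}$$

for some $u\in U$ and some $b$ with support $\{s,t\}$. This piece is a face of $N(u)$, so $e_s$ and $b$ are extreme rays of $N(u)$.

Let $\tau$ be a witness for $u$. Lemma 4 at $e_s$ gives $\tau_i=\delta_i$. Lemma 4 at $b$ then gives $i\in B(b)$ and $b\cdot C_i=b\cdot C_j$, that is,

$$b_tC(t,i)=b_sC(s,j).\tag{8}$$

Equation (8) determines the ray of $b$ and is symmetric in $s,t$. The same argument from $e_t$ therefore reaches the same ray and gives $j\in B(b)$. We denote this ray by $b^{st}$. Thus $v$ has exactly two linear pieces on the quadrant, and nondegeneracy gives $B(b^{st})=\{i,j\}$.

The tie between $i$ and $j$ reads $b_tL(t,i)=b_sL(s,j)$. Dividing (8) by it yields

$$\frac{C(t,i)}{L(t,i)}=\frac{C(s,j)}{L(s,j)}.$$

This holds for all $s\in f^{-1}(i)$ and $t\in f^{-1}(j)$. Hence the ratio is a number $c_{ij}=c_{ji}\in(0,1)$ that depends only on $\{i,j\}$.

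*Step 2: proportional costs.* If $|\mathcal M|=2$, Step 1 gives (PC). Otherwise, take any three distinct messages and one architecture for each. Label both the messages and the architectures $1,2,3$, in such a way that $c_{12}$ lies weakly between $c_{13}$ and $c_{23}$. Put $S=\{1,2,3\}$.

The three-dimensional cones of the form $N=N(u)\cap\mathbb R_+^S$ cover $\mathbb R_+^S$. Choose one containing $e_1+b^{12}$, and let $\tau$ be a witness for its $u$. Then $N$ has $\operatorname{cone}(e_1,b^{12})$ as a face. Lemma 4 at these two rays gives

$$\tau_1=\delta_1,\qquad u_1=0,\qquad \operatorname{supp}\tau_2\subseteq\{1,2\},\qquad (L\tau_2)_1=C(1,2).$$

Therefore $\tau_2=(1-c_{12})\delta_1+c_{12}\delta_2$.

We claim that $N$ has an extreme ray with support $S$. Suppose not. By Step 1, its extreme rays are among $e_1,e_2,e_3,b^{12},b^{13},b^{23}$. It cannot contain $e_2$ or $e_3$, because it contains $e_1$ and $v$ is nonlinear on each quadrant. The ray $b^{23}$ is excluded by Lemma 4, because $1\in\operatorname{supp}\tau_2$ and $1\notin B(b^{23})$. Hence $N=\operatorname{cone}(e_1,b^{12},b^{13})$.

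Lemma 4 with $m=1$ at $b^{12}$ and $b^{13}$ now gives $u=L_1-C_1$ on $S$. By (2), $R_1\cap\mathbb R_+^S\subseteq N$. The vector $b^{12}+b^{13}$ has support $S$, and by (7) its only best response is $1$. It is therefore interior to $N$ in $\mathbb R^S$. But it lies on a facet of $N$. This contradiction proves the claim.

At the extreme ray with support $S$, Lemma 4 gives $L_1=u+C_1$ and $L\tau_2=u+C_2$ on $S$. Subtracting the third coordinates yields

$$(c_{23}-c_{12})L(3,2)=(c_{13}-c_{12})L(3,1).$$

By our labeling, one side is nonnegative and the other is nonpositive. Both vanish, so $c_{12}=c_{13}=c_{23}$. Since the three messages were arbitrary, (PC) holds.

*Step 3: no hedging.* For $i\in\mathcal M$, the vector $u=(1-c)L_i$ has the witness $\tau_m=(1-c)\delta_i+c\delta_m$. By (2), $R_i\subseteq N(u)$. By Lemma 4, each extreme ray $b$ of $N(u)$ satisfies $\{i\}\cup f(\operatorname{supp}b)\subseteq B(b)$. Hence $N(u)=R_i$, and

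$$f(\operatorname{supp}b)\subseteq B(b)\quad\text{for every extreme ray }b\text{ of }R_i.\tag{9}$$

Suppose that (NH) fails, and take a violating vector $x$ with minimal support $S$.

First assume that $f$ is not injective on $S$. Choose $i$ minimizing $x\cdot L_i$ over $f(S)$. Then $x$ belongs to the cone

$$\{y\in\mathbb R_+^S:y\cdot L_i\le y\cdot L_j\text{ for all }j\in f(S)\setminus\{i\}\}.$$

This cone has at most $|S|-2$ inequalities besides nonnegativity, so each extreme ray $y$ has support smaller than $S$. Minimality gives $B(y)\subseteq f(S)$, and hence $i\in B(y)$. Decomposing $x$ into extreme rays and using (7) gives $B(x)\subseteq f(S)$, a contradiction.

Now assume that $f$ is injective on $S$, and let $i\in f(S)$. By (9) and nondegeneracy, every extreme ray $b$ of the face $R_i\cap\mathbb R_+^S$ has $B(b)=f(\operatorname{supp}b)$. By (7), every nonzero $y$ in this face has $B(y)\subseteq f(S)$. Thus the closed sets

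$$\bigcup_{i\in f(S)}R_i\qquad\text{and}\qquad\bigcup_{a\notin f(S)}R_a$$

are disjoint on the probability simplex over $S$, and they cover it. The first contains its vertices, and the second contains the normalization of $x$. This contradicts connectedness. ∎

*Proof of Proposition 1:* We have $h(\lambda)=\sum_m\kappa_m\min\{\lambda,\lambda_m\}$, so $\sigma$ is a policy. Let $a$ and $a'$ be the indices chosen for the first and last kinks. For $\kappa_m>0$,

$$p_s\sigma(m|s)=\kappa_m\min\Big\{1,\frac{\lambda_m}{\lambda_s}\Big\}\frac{q_s}{h(\lambda_s)}\le\kappa_m,$$

with equality at $s=m$ and $s=a$. Similarly,

$$q_s\sigma(m|s)=\kappa_m\min\{\lambda_s,\lambda_m\}\frac{q_s}{h(\lambda_s)}\le\kappa_m\lambda_m,$$

with equality at $s=m$ and $s=a'$. In this game $B(x)=\arg\max_sx_s$. By (7), $a\in B(p)$ and $a'\in B(q)$, so (4) holds for both beliefs. ∎

*Proof of Theorem 2:* By Lemmas 1 and 2, belief independence is equivalent to (4) for every type. This condition is unaffected by rescaling a belief, so we need not normalize.

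(a) Let $f(s)=i\ne j=f(t)$. Choose $p^1,p^2,p^3$ with support $\{s,t\}$, where $p^1,p^2$ are not proportional, $B(p^1)=B(p^2)=\{i\}$, and $B(p^3)=\{j\}$. Suppose that $\sigma$ satisfies (4) for all three.

If some $m\ne i$ has $p^1\circ\sigma_m\ne0$, then (4) and (NH) force $m=j$ and $\sigma(j|s),\sigma(j|t)>0$. They also give

$$p^r_s\sigma(j|s)L(s,j)=p^r_t\sigma(j|t)L(t,i),\qquad r=1,2.$$

This makes $p^1$ and $p^2$ proportional, which is false. So both architectures always send $i$, and (4) gives $i\in B(p^3)$, a contradiction. Append arbitrary beliefs if $n>3$. By the closedness in Lemma 1, all nearby full-support tuples fail as well.

(b) First take $n=K$ and $p^r=e_r+\eta\mathbf 1$ with small $\eta>0$. Put $\sigma(m|s)=\eta\zeta_{sm}$ for $m\ne f(s)$, and give the remaining probability to $f(s)$. Consider the square linear system in $\zeta$,

$$\eta^{-1}(p^r\circ\sigma_m)\cdot(L_m-L_{f(r)})=0,\qquad m\ne f(r).\tag{10}$$

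For $m\ne f(r)$ and bounded $\zeta$,

$$\eta^{-1}p^r\circ\sigma_m=\zeta_{rm}e_r+\sum_{s\in f^{-1}(m)}e_s+O(\eta).\tag{11}$$

As $\eta\to0$, system (10) thus tends to the diagonal system

$$\zeta_{rm}L(r,m)=\sum_{s\in f^{-1}(m)}L(s,f(r)),$$

which has a positive solution. For small $\eta$, system (10) is nonsingular and defines a policy with positive entries.

By (NH), the limit vector in (11) has no best response outside $\{f(r),m\}$. The same holds for small $\eta$, so (10) gives $B(p^r\circ\sigma_m)=\{f(r),m\}$. Both $p^r$ and $p^r\circ\sigma_{f(r)}$ tend to $e_r$, so their only best response is $f(r)$. Hence (4) holds, and the tuple is not unanimous.

Fix such an $\eta$. Nonsingularity, positivity, and all the strict inequalities persist when the beliefs are perturbed. This gives an open set. For $n<K$, project it onto $n$ coordinates that include two with different values of $f$.

(c) For $\mathbf p=(p^1,\dots,p^n)$ and $a_1,\dots,a_n,m\in\mathcal M$, define

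$$Q_m=\{z\ge0:p^r\circ z\in R_{a_r}\cap R_m\text{ for all }r\},\qquad n_m=|\{r:a_r=m\}|.$$

We first show that, for almost every $\mathbf p$,

$$Q_m\ne\{0\}\quad\Longrightarrow\quad\dim Q_m\le K-n+n_m.\tag{12}$$

Each $z\in Q_m$ satisfies the $n-n_m$ equations $(p^r\circ z)\cdot(L_m-L_{a_r})=0$ with $a_r\ne m$. Impose them one at a time. Suppose that the subspace defined by the earlier equations contains a vector $z$ that does not vanish on $f^{-1}(m)$. Then $z\circ(L_m-L_{a_r})\ne0$. The next equation therefore lowers the dimension unless $p^r$ lies in a hyperplane determined by the earlier beliefs. By Fubini's theorem, these exceptions form a null set. If $Q_m\neq\{0\}$, then by (NH) any nonzero element of $Q_m$ is such a vector at every stage. This proves (12).

Fix $\mathbf p$ satisfying (12) for all of the finitely many choices of $a_1,\dots,a_n,m$. Suppose that $d\in(0,\infty)^K$ and $(d\circ p^r)_r\in E_n$. Choose $a_r\in B(d\circ p^r)$ and a belief-independent policy whose set $M$ of on-path messages has $|M|\ge2$. By (4), $d\circ\sigma_m\in Q_m\setminus\{0\}$ for $m\in M$. Hence $d\in\sum_{m\in M}Q_m$, a cone of dimension at most

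$$|M|(K-n)+n\le2K-n<K.$$

There are finitely many such cones, so these vectors $d$ form a null set.

By Fubini's theorem, there is a $d$ for which $\{\mathbf p:(d\circ p^r)_r\in E_n\}$ is null. All sets involved are semialgebraic and thus measurable. This null set is an invertible linear image of $E_n$, so $E_n$ is null. ∎

*Proof of Theorem 3:* Let a receiver with belief $p$ use (5) with $a\in B(p)$. Every policy is a best response to (5), and by (3) her excess loss against $\sigma^*$ is $\rho(\sigma^*,p)$. Put $x_m=p\circ\sigma^*_m$. Since $x_m\ge(1-c)\mu_mp$ and $L\ge0$,

$$\sum_m\ell(x_m)\ge(1-c)\ell(p).$$

Also, $\sum_mx_m\cdot L_m=(1-c)\,p\cdot L\mu\le(1-c)\nu$. Substitution in (3) gives $\rho(\sigma^*,p)\le c(1-c)\nu$.

For the lower bound, any $\varepsilon$-belief-independent policy satisfies

$$g(\sigma,p^r)\ge\Phi_{p^r}(\sigma,\tau^r)-\varepsilon\ge v(p^r)-\varepsilon,$$

so $\rho(\sigma,p^r)\le\varepsilon$ for all $r$. Choose a probability vector $p^*$ with $\ell(p^*)=\nu$. For an arbitrary policy, put $\beta=\sum_m(p^*\circ\sigma_m)\cdot L_m$. By (3) and $\ell(x)\le x\cdot L_m$,

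$$\sum_sp^*_s\,\rho(\sigma,e_s)=c\beta,\qquad \rho(\sigma,p^*)\ge(1-c)(\nu-\beta).$$

Adding these with weights $1-c$ and $c$ gives

$$(1-c)\sum_sp_s^*\,\rho(\sigma,e_s)+c\,\rho(\sigma,p^*)\ge c(1-c)\nu.$$

Hence every policy has $\rho\ge\varepsilon^*$ at one of $e_1,\dots,e_K,p^*$. The function $\rho$ is uniformly continuous on policies and probability vectors. For $\varepsilon<\varepsilon^*$, we can thus replace these $K+1$ vectors by nearby full-support beliefs such that every policy has $\rho>\varepsilon$ at one of them. ∎
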